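\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.8in}]{geometry}
\usepackage{hyperref}
\newcommand{\VR}{\mathbf{R}}
\newcommand{\VC}{\mathbf{C}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\jet}{\mathsf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ca}{\mathcal{A}}
\newcommand{\Cb}{\mathcal{B}}
\newcommand{\Cf}{\mathcal{F}}
\newcommand{\Cg}{\mathcal{G}}
\newcommand{\Cj}{\mathcal{J}}
\newcommand{\Cn}{\mathcal{N}}
\newcommand{\Cq}{\mathcal{Q}}
\newcommand{\Ct}{\mathcal{T}}
\newcommand{\Cv}{\mathcal{V}}
\newcommand{\Tin}{\mathcal{T}_{\mathrm{in}}}
\newcommand{\Tout}{\mathcal{T}_{\mathrm{out}}}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\cof}{\operatorname{cof}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\theoremstyle{definition}
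\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Summability and divergence of topological expansions for analytic nonlinear problems with an application to elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent\textbf{Purpose -} Higher order topological derivatives are computed in order to predict the effect of an inclusion of positive size. We ask whether they determine this effect when the state equation is nonlinear.\newline
\textbf{Design/methodology/approach -} We consider quasilinear elliptic systems with real analytic constitutive laws and cost densities, and a smooth inclusion. The unperturbed state and the first corrector are assumed to be regular and nondegenerate. We solve the problem for inclusions of complex size and control the constants of the expansion at every order.\newline
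\textbf{Findings -} Under an angle condition on the linearised background material, an explicit summation formula recovers the exact cost of every sufficiently small inclusion from its topological derivatives. The angle condition holds for all scalar equations, for isotropic hyperelastic materials under small loads, and for neo-Hookean materials with convex volumetric energy at stretch ratios below $3+2\sqrt2$. The ordinary series need not converge: for two semilinear models, in dimensions two and three, it diverges factorially for every smooth domain and inclusion shape and for all load amplitudes outside a set of capacity zero.\newline
\textbf{Originality/value -} Earlier exact representations rest on convergent series for equations that are linear in the bulk. In the class considered here convergence can fail, and yet the topological derivatives lose no information.\newline
\textbf{Keywords -} Topological derivative, nonlinear elasticity, quasianalyticity, divergent series.\newline
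\textbf{Paper type -} Research paper.
\end{abstract}

\section{Introduction}

Let $\Dsf\subset\VR^d$, $d\ge2$, be a bounded smooth domain containing the origin. Let $\Gamma$ be a nonempty union of components of $\partial\Dsf$ and put $\Gamma^N:=\partial\Dsf\setminus\Gamma$. We study the cost functional
\begin{equation}\label{eq:cost}
\Cj(\Omega)=\int_\Dsf F_\Omega(x,u,\nabla u)\,dx+\int_{\partial\Dsf}F_\partial(x,u,\nabla u)\,dS,
\end{equation}
where the state $u:\Dsf\to\VR^m$ satisfies $u|_\Gamma=u_D$ and
\begin{equation}\label{eq:state}
\int_\Dsf a_\Omega(x,u,\nabla u):\nabla\varphi+b_\Omega(x,u,\nabla u)\cdot\varphi\,dx=\int_{\Gamma^N}u_N\cdot\varphi\,dS\quad\text{for all }\varphi\in H^1_\Gamma(\Dsf)^m.
\end{equation}
Here $a_\Omega$ equals $a_1$ in $\Omega$ and $a_2$ outside, and likewise for other quantities with index $\Omega$. We fix a bounded smooth open set $\omega\ni0$ and insert the inclusion $\omega_\eps:=\eps\omega$. The topological expansion has the form
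\begin{equation}\label{eq:series}
\Cj(\omega_\eps)\sim\Cj(\emptyset)+\sum_{n\ge1}\eps^nP_n(\ln\eps),\qquad\eps\searrow0,
\end{equation}
with polynomials $P_n$. Up to normalisation, their coefficients are the topological derivatives.

The first topological derivative was put on a rigorous footing in \cite{SZ,GGM}. Higher derivatives serve to estimate the effect of an inclusion of a given positive size, for example in one-shot reconstruction methods \cite{HLN,BC}. An asymptotic series, however, says nothing about any fixed $\eps$, and it does not see a term such as $e^{-1/\eps}\sin(1/\eps)$. This raises two questions. Does \eqref{eq:series} converge? If not, do the topological derivatives still determine $\Cj(\omega_\eps)$?

Our starting point is the paper of Baumann and Sturm \cite{BS}. They compute second order derivatives in linear elasticity by three adjoint methods and name higher order derivatives for nonlinear equations as an open topic. For linear equations with perturbed right hand side, a complete expansion is given in \cite{BGS} and several inclusions are treated in \cite{St26}. First order derivatives are known for semilinear equations \cite{Am,BMR,St20} and quasilinear equations \cite{AB,AG,GS20}. For nonlinear elasticity they are computed and tested numerically in \cite{GS22}.

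Matched and compound expansions \cite{Ilin,MNP} produce series to all orders, but with constants whose dependence on the order is not controlled; see the discussion in \cite{CDDM}. The functional analytic approach of Lanza de Cristoforis \cite{DLM} does give convergent series. It relies on layer potentials, and hence on an equation that is linear in the bulk. For holes shrinking to a corner, small divisors can destroy convergence, which is then restored by grouping terms \cite{CDDM}.

We answer both questions for problems with real analytic $a_i,b_i,F_i,F_\partial$ whose unperturbed state and first corrector are regular and nondegenerate (Assumption~\ref{ass}). The state is the locally unique solution determined by these two objects.
\begin{itemize}
\item Suppose that the linearised background satisfies an angle condition, namely that $\pi/4$ is admissible in the sense of Definition~\ref{def:angle}. Then for a suitable $\gamma>2$ and every sufficiently small fixed $\eps>0$,
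\begin{equation}\label{eq:sum}
\Cj(\omega_\eps)=\Cj(\emptyset)+\lim_{\tau\searrow0}\ \sum_{n\ge1}P_n(\partial_p)\big[\eps^pe^{-\tau p^\gamma}\big]_{p=n}
\end{equation}
(Theorem~\ref{thm:sum}). Setting $\tau=0$ in each term gives back \eqref{eq:series}. The angle condition is automatic for scalar equations and covers a range of finite strains in elasticity (Proposition~\ref{prop:elast}).
\item Without the angle condition, the constant in the remainder of order $N$ is at most $e^{CN^2}$. For scalar equations it is at most $(2N)^{CN}$, so that optimal truncation is exponentially accurate (Theorem~\ref{thm:rem}).
\item The series \eqref{eq:series} can diverge for every $\eps>0$. This happens for the compliance of $-\Delta u+u^3=f+\lambda\chi_\Omega$ in dimension three, for all $\lambda$ outside a set of capacity zero (Theorem~\ref{thm:div}).
\end{itemize}

The closest precedent lies in the theory of planar vector fields. Transition maps near analytic saddles are determined by their Dulac series \cite{Ily}, and these series may diverge \cite{Tri}. Kaiser \cite{Kai} proved quasianalyticity of this kind for harmonic functions at plane corners. Those arguments use continuation to a domain comparable to a half plane in the variable $-\ln\eps$. We obtain only a sector, and compensate with quantitative remainder estimates. Our complex deformation is modelled on exterior complex scaling \cite{AC,Sim}, and the factor $e^{-\tau p^\gamma}$ comes from Abel--Lidskii summation \cite{Lid}. In the divergence proof, the use of polynomial dependence on a parameter follows Ilyashenko and P\'erez-Marco (see \cite{PM}). The factorials arise from integrating powers of a logarithm, as for renormalons \cite{Ben}.

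\paragraph{Structure of the paper}
Section~\ref{sec:sum} gives an abstract summation result. Section~\ref{sec:limit} contains the assumptions and the linear limit problems. In Section~\ref{sec:state} we solve the state equation for complex $\eps$ and expand the solution. Section~\ref{sec:main} proves \eqref{eq:sum} and applies it to elasticity. Section~\ref{sec:div} proves divergence.

\paragraph{Notation}
We write $\Sigma_\phi:=\{z\ne0:|\arg z|<\phi\}$, and $S$ is the unit sphere of $\VR^d$. The function $\jy$ is smooth and positive, and equals $|y|$ for $|y|\ge1$. With the metrics $\jy^{-2}dy^2$ and $|x|^{-2}dx^2$, the sets $\VR^d$ and $\overline\Dsf\setminus\{0\}$ are manifolds with a cylindrical end. Their Sobolev spaces are denoted by $H^k_b$ and are always taken piecewise with respect to the interface. A weighted space $wH^k$ carries the norm $\|f/w\|_{H^k}$. We fix an integer $s>d/2+2$, so that $H^{s-2}$ is an algebra. Function spaces are complex, and $[\,\cdot\,]$ denotes a jump.

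\section{A summation technique for topological expansions}\label{sec:sum}

We use the variable $T=-\ln\eps$. The following result shows what has to be proved about the state equation: continuation to a sector, and a growth bound for the remainders. Its proof adapts the contour argument of \cite{Lid}.

\begin{proposition}\label{prop:sum}
Let $0<\phi<\pi/2$, $T_0\ge0$ and $1<\gamma<\pi/(\pi-2\phi)$. Suppose that a function $j$ has the following properties.
\begin{itemize}
\item[(1)] It is holomorphic and bounded in $T_0+\Sigma_\phi$.
\item[(2)] There are polynomials $P_n$ and numbers $M_N\ge1$ with $\ln M_N=o(N^\gamma)$ such that, for all $N\ge1$, $T>T_0$, $L\in\VR$ and $1\le k<N$,
\[
\Big|j(T)-\sum_{n=1}^{N-1}e^{-nT}P_n(-T)\Big|\le M_Ne^{-(N-1/2)T},\qquad |P_k(L)|\le M_Ne^{|L|/8}.
\]
\end{itemize}
Then for $T>T_0$ and $\tau>0$ the series $\sum_{n\ge1}P_n(\partial_p)[e^{-pT-\tau p^\gamma}]_{p=n}$ converges absolutely. For fixed $T$ its sum is $j(T)+O(\tau)$.
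\end{proposition}

\begin{proof}
Let $\hat j(p):=\int_0^\infty j(T_0+t)e^{pt}\,dt$ for $\Re p<1/2$. The transform of $e_n(T):=e^{-nT}P_n(-T)$ is a rational function with its only pole at $n$. For $\Re p>n$ this function equals $-\int_{-\infty}^0e_n(T_0+t)e^{pt}\,dt$. Hence (2) shows that $\hat j$ is meromorphic in $\VC$, with poles only at positive integers, and that
\begin{equation}\label{eq:lines}
|\hat j(p)|\le8NM_N\quad\text{for }\Re p=N-3/4.
\end{equation}

Choose $\alpha$ with $\pi/2-\phi<\alpha<\pi/(2\gamma)$. By (1) we may rotate the ray of integration within $\Sigma_\phi$. This gives $|\hat j(p)|\le C/(1+|p|)$ for $|\arg p|\ge\alpha$. Let $\Lambda$ be the contour $|\arg p|=\alpha$, oriented upwards, and let $t=T-T_0$. Fourier inversion and Jordan's lemma give $j(T)=j_0$, where
\[
j_\tau:=\frac1{2\pi i}\int_\Lambda\hat j(p)e^{-pt-\tau p^\gamma}\,dp .
\]
For $|\arg p|\le\alpha$ we have $\Re p^\gamma\ge\cos(\alpha\gamma)|p|^\gamma$. In particular $|e^{-\tau p^\gamma}-1|\le\tau|p|^\gamma$, so $j_\tau=j_0+O(\tau)$.

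For $\tau>0$ we cut the sector $|\arg p|\le\alpha$ along the lines in \eqref{eq:lines}. Since $\ln M_N=o(N^\gamma)$, the integrals over the boundaries of the pieces form an absolutely convergent series with sum $j_\tau$. The piece containing $n$ contributes minus the residue at $n$. The transform of $t^ke^{-nt}$ is $k!/(n-p)^{k+1}$, and minus the residue of its product with a holomorphic $\Psi$ is $(-\partial_p)^k\Psi(n)$. The contribution is therefore
\[
e^{-nT_0}P_n(\partial_p-T_0)[e^{-pt-\tau p^\gamma}]_{p=n}=P_n(\partial_p)[e^{-pT-\tau p^\gamma}]_{p=n}.\qedhere
\]
\end{proof}

\section{Analysis of the limit problems}\label{sec:limit}

\subsection{Assumptions}

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] For $\Omega=\emptyset$, equation \eqref{eq:state} has a solution $u_0\in C^\infty(\overline\Dsf)^m$. Its linearisation at $u_0$ satisfies G\aa rding's inequality on $H^1_\Gamma(\Dsf)^m$ and has trivial kernel.
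\item[(A2)] Let $\bar a_i(\Xi):=a_i(0,u_0(0),\nabla u_0(0)+\Xi)$. The corrector equation $\Div\bar a_\omega(\nabla U)=0$ in $\VR^d$ has a continuous solution $U$ that is smooth up to $\partial\omega$ from both sides, with $\nabla U\in L_2$ and $\nabla U\to0$ at infinity. For some $c>0$,
\[
\int_{\VR^d}\partial\bar a_\omega(\nabla U)\nabla\varphi:\nabla\varphi\,dy\ge c\int_{\VR^d}|\nabla\varphi|^2\,dy\quad\text{for all real }\varphi\in C_c^\infty(\VR^d)^m.
\]
\item[(A3)] The functions $a_2,b_2,F_2,F_\partial$ are real analytic near the graph of $(u_0,\nabla u_0)$ over $\overline\Dsf$. The functions $a_i,b_i,F_i$ are real analytic near the points $(0,u_0(0),\nabla u_0(0)+\nabla U(y))$, where $y\in\overline\omega$ for $i=1$ and $y\in\VR^d\setminus\omega$ for $i=2$.
\end{itemize}
\end{assumption}

This assumption is in force throughout Sections~\ref{sec:limit} and~\ref{sec:state}. By \cite{Mor}, $u_0$ extends holomorphically to a complex neighbourhood of $0$. Let $A_0:=-\Div(\partial\bar a_2(0)\nabla\,\cdot\,)$. By (A1) this operator is strongly elliptic. We denote its symbol by $\Asf(\xi)$ and its fundamental matrix by $\Phi$.

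\begin{definition}\label{def:angle}
An angle $\phi\in(0,\pi/2)$ is \emph{admissible} if, in suitable linear coordinates,
\[
\det\Asf(\zeta\theta+\eta)\ne0\quad\text{for all orthonormal }\theta,\eta\in\VR^d\text{ and all }\zeta\in\overline{\Sigma_\phi}.
\]
The problem is \emph{of Laplace type} if $\det\Asf$ is a power of a positive definite quadratic form. We put $\kappa_N:=N$ in that case and $\kappa_N:=e^N$ otherwise.
\end{definition}

By compactness, small angles are admissible and the set of admissible angles is open. For problems of Laplace type we take coordinates with $\det\Asf(\xi)=|\xi|^{2m}$. The roots $\zeta$ are then $\pm i$, so every angle is admissible. All scalar equations are of Laplace type. So are all systems for which $A_0$ is the isotropic Lam\'e operator. From now on we fix an admissible $\phi$ and corresponding coordinates.

\begin{remark}\label{rem:reduce}
We may assume that the cost depends only on the state near $\partial\Dsf$. To see this, add a component $\psi$ to the state, with
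\[
-\Delta\psi=F_\Omega(x,u,\nabla u),\qquad\psi|_\Gamma=0,\qquad\partial_n\psi|_{\Gamma^N}=0.
\]
The enlarged system is triangular, and its principal part is block diagonal. It satisfies Assumption~\ref{ass} with the corrector $(U,0)$, and $\det\Asf$ is multiplied by $|\xi|^2$. Moreover $\int_\Dsf F_\Omega\,dx=-\int_\Gamma\partial_n\psi\,dS$. Thus $\Cj(\Omega)=J(u)$, where $J$ is holomorphic near $u_0$ in $H^s(\Dsf')$ and $\Dsf'$ is a fixed collar of $\partial\Dsf$.
\end{remark}

\subsection{Estimates on the cylinder}

In the coordinates $x=e^t\theta$, $\theta\in S$, we have $|x|^2A_0=\Ca(\partial_t)$, where $\Ca(\lambda)$ is a quadratic pencil of operators on $S$. We use two classical facts; see \cite[Chapters 3, 5, 6]{KMR} and \cite{MNP,LM}.
\begin{itemize}
\item[(F1)] The inverse $\Ca(\lambda)^{-1}:H^{s-2}(S)\to H^s(S)$ is meromorphic. In the norms $\|g\|_{H^k}+|\lambda|^k\|g\|_{L_2}$ it is uniformly bounded for $|\Im\lambda|\ge C(1+|\Re\lambda|)$. If no pole has real part $\beta$, then the multiplier $\Ca(\lambda)^{-1}$ on the line $\Re\lambda=\beta$ defines the inverse $\Cg_\beta$ of
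\[
\Ca(\partial_t):e^{\beta t}H^s(\VR\times S)\to e^{\beta t}H^{s-2}(\VR\times S).
\]
If $f$ belongs to the spaces for both $\beta'$ and $\beta>\beta'$, then $\Cg_\beta f-\Cg_{\beta'}f$ is the sum of the residues of $e^{\lambda t}\Ca(\lambda)^{-1}\int e^{-\lambda\tau}f(\tau,\cdot)\,d\tau$ in $\beta'<\Re\lambda<\beta$.
\item[(F2)] Consider an elliptic boundary value or transmission problem on a manifold with cylindrical ends, with coefficients that converge exponentially to translation invariant ones. It is Fredholm in exponentially weighted spaces whenever the weight lines avoid the poles of the inverse pencils. Its cokernel consists of the solutions of the adjoint problem with the dual weights.
\end{itemize}
The boundary and interface conditions in (A1) and (A2) are elliptic because of the assumed inequalities; see \cite[Chapter 4]{McL}.

A solution of $A_0v=0$ in $\VR^d\setminus\{0\}$ that equals $e^{\lambda t}$ times a polynomial in $t$ extends to a tempered distribution with $A_0v$ supported at $0$. It is therefore a combination of polynomials and derivatives of $\Phi$. Consequently the poles of $\Ca(\lambda)^{-1}$ are integers outside $(2-d,0)$, and their order is at most two.

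\begin{lemma}\label{lem:pencil}
Let $N\ge2$, $|\Re\lambda|\le3N$ and $\operatorname{dist}(\lambda,\mathbf Z)\ge1/2$. Then $\|\Ca(\lambda)^{-1}\|\le\kappa_N^C$ in the norms of (F1). In particular $\|\Cg_\beta\|\le\kappa_N^C$ for $\beta\in\mathbf Z+\frac12$ with $|\beta|\le3N$.
\end{lemma}

\begin{proof}
By (F1) we may assume $|\lambda|\le CN$. Elliptic regularity on $S$ loses only a power of $N$, so it suffices to estimate the norm on $L_2(S)$.

Suppose that the problem is of Laplace type. The adjugate of $\Asf$ gives a differential operator $A'$ with $A_0A'=\Delta^m$. The inverse pencil of $\Delta$ divides spherical harmonics of degree $l$ by $(\lambda-l)(\lambda+l+d-2)$, so it maps $H^k(S)$ to $H^{k+2}(S)$ with norm at most $CN^2$. We apply it at $\lambda,\lambda+2,\dots,\lambda+2m-2$ and then apply $A'$. This gives the bound $N^C$.

In the general case let first $\Re\lambda=n+\frac12$ with $n\ge0$. Fix $\vartheta\in C_c^\infty(1,2)$ with $\int\vartheta(r)\,dr/r=1$. For $g\in L_2(S)$ put $f=\vartheta(|x|)|x|^{\lambda-2}g(\theta)$. Let $v$ be $\Phi*f$ minus its Taylor polynomial of degree $n$ at $0$. This polynomial is annihilated by $A_0$, so $A_0v=f$. The interior analytic estimates for $A_0$ in the unit ball, local $H^2$ regularity, and the at most logarithmic growth of $\Phi$ give
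\[
\|v(r\,\cdot)\|_{L_2(S)}\le C^{n+1}\min(r^{n+1},r^{n+1/4})\|g\|_{L_2(S)}.
\]
The function $\int_0^\infty r^{-\lambda}v(rx)\,dr/r$ is homogeneous of degree $\lambda$, and $A_0$ maps it to $|x|^{\lambda-2}g$. Hence $\|\Ca(\lambda)^{-1}\|\le C^{n+1}$.

The adjoint of $\Ca(\lambda)$ is the pencil of the transposed operator at $2-d-\bar\lambda$. This gives the same bound on all but finitely many of the negative half-integer lines. On the remaining lines the inverse is bounded by (F1). Finally we apply the maximum principle to $(\lambda-n)^2\Ca(\lambda)^{-1}$ on the rectangles $|\Re\lambda-n|\le\frac12$, $|\Im\lambda|\le CN$.
\end{proof}

\subsection{The inner, outer and bent operators}

The inner operator is
\[
\Tin W:=\big(-\jy^2\Div(\partial\bar a_\omega(\nabla U)\nabla W),\ [(\partial\bar a_\omega(\nabla U)\nabla W)n]_{\partial\omega}\big).
\]
The outer operator $\Tout$ consists of $|x|^2$ times the linearised differential operator at $u_0$, together with the linearised boundary operators. We let them act on
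\[
X_{\rm in}:=\{W\in\jy^{1/2}H^s_b:\ W\text{ continuous},\ W(0)=0\},\qquad X_{\rm out}:=\VC^m\oplus|x|^{1/2}H^s_b .
\]
Their target spaces are $\jy^{1/2}H^{s-2}_b$ and $|x|^{1/2}H^{s-2}_b$, each multiplied by the natural trace spaces.

\begin{lemma}\label{lem:limit}\leavevmode
\begin{itemize}
\item[(i)] After adding a constant, $U\in\jy^{-1/2}H^k_b$ for all $k$. We use this normalisation from now on.
\item[(ii)] The operators $\Tin$ and $\Tout$ are isomorphisms.
\end{itemize}
\end{lemma}

\begin{proof}
ad (i): Let $|y|$ be large. On the ball of radius $|y|/2$ about $y$, the first derivatives of $U$ solve a linear system whose coefficients are uniformly close to those of $A_0$. Interior $W^1_p$ and Schauder estimates give $|\nabla^kU(y)|\le C_k|y|^{1-k-d/2}\le C_k|y|^{-k}$ for $k\ge1$. Hence $U\in\jy^{1/2}H^k_b$, and $|y|^2A_0U$ is $O(|y|^{-1})$ with all its cylindrical derivatives. By (F1), for large $|y|$ we have $U=c_0+\Phi c_1$ modulo $|y|^{-1/2}H^k_b$. The second term is needed only for $d=2$, where $\nabla U\in L_2$ forces $c_1=0$.

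ad (ii): Without the condition $W(0)=0$, the operator $\Tin$ is Fredholm by (F2). Repeated use of (F1) shows that a null solution equals $c_0+\Phi c_1$ modulo $|y|^{3/2-d}H^s_b$. Its flux through large spheres vanishes, so $c_1=0$. It thus has finite energy and is constant by (A2). An element of the cokernel solves the transposed problem and lies in $\jy^{3/2-d}H^s_b$. It has finite energy and decays, so it is zero.

The operator $\Tout$ is injective, since $X_{\rm out}\subset H^1(\Dsf)$. A right hand side in $|x|^{-3/2}H^0_b$ is a continuous functional on $H^1(\Dsf)$, so (A1) and the Fredholm alternative provide a solution in $H^1(\Dsf)$. We use (F1) to move its weight up to $1/2$. Only the pole $0$ is crossed, and for $d=2$ a logarithmic term is excluded by finite energy. Hence the solution lies in $X_{\rm out}$.
\end{proof}

For $z\in\overline{\Sigma_\phi}\setminus\{0\}$ consider the bent line given by $t=\tau$ for $\tau<0$ and $t=z\tau$ for $\tau>0$. On its second half, $\partial_t$ means $z^{-1}\partial_\tau$. We define
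\[
\Ct_zW:=\big(\Ca(\partial_t)W,\ [W]_{\tau=0},\ [\partial_tW]_{\tau=0}\big)
\]
for functions $W(\tau,\theta)$ that lie in $e^{t/2}H^s$ on both halves.

\begin{lemma}\label{lem:bent}
The operator $\Ct_z$ is an isomorphism onto $e^{t/2}H^{s-2}\times H^{s-1/2}(S)\times H^{s-3/2}(S)$, where the first space is taken piecewise. Its inverse is bounded locally uniformly in $z$. The same holds if the half $\tau<0$ is the rotated one.
\end{lemma}

\begin{proof}
Take an admissible $\phi'>\phi$ in the same coordinates, and let $z\in\Sigma_{\phi'}$. After conjugation with $e^{t/2}$, the operators $\Ct_z$ form a holomorphic family on fixed spaces.

We check the hypotheses of (F2). For $\tau>0$ the principal symbol is $\Asf(z^{-1}\xi\theta+\eta)$ with $\xi\in\VR$ and $\eta\perp\theta$. It is invertible for $(\xi,\eta)\ne0$ by admissibility. The frozen ordinary differential equation at $\tau=0$ has exponential polynomial solutions with factors $e^{i\zeta t}$, where $\det\Asf(\zeta\theta+\eta)=0$. By admissibility $\Im(\zeta z)$ has the sign of $\Im\zeta$. So the Cauchy data of the decaying solutions are the same as for $z=1$, and the transmission conditions are elliptic. Finally, the line $\frac12+z^{-1}i\VR$ contains no integer. Thus $\Ct_z$ is Fredholm.

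For $z=1$ it is invertible by (F1), after lifting the jumps. By the analytic Fredholm theorem, the set where it is not invertible is discrete in $\Sigma_{\phi'}$. A dilation of the half line $\tau>0$ conjugates $\Ct_z$ to $\Ct_{cz}$ for every $c>0$. The exceptional set is therefore a union of rays, and so it is empty.
\end{proof}

\section{Analysis of the perturbed state equation}\label{sec:state}

\subsection{Scaling of the equation}

We write
\[
u=u_0+\eps W,\qquad y=x/\eps,\qquad r=\eps\jy,\qquad\rho=\eps/r .
\]
For continuous $W$ the state equation becomes $\Cn_\eps(W)=0$, where
\[
\Cn_\eps(W):=\Big(\frac{r^2}{\eps}\big({-\Div a_{\omega_\eps}}+b_{\omega_\eps}\big),\ \ [a_{\omega_\eps}n]_{\partial\omega_\eps},\ \ W|_\Gamma,\ \ \frac1\eps(a_2n-u_N)|_{\Gamma^N}\Big)
\]
and all laws are evaluated at $(x,u,\nabla u)$. Put $\jet W:=(W,r\nabla W,r^2\nabla^2W)$ and $\jet'W:=(rW,r\nabla W,r^2\nabla^2W)$. The expression $r(-\Div a_i+b_i)$ is an analytic function of $x$, $r$ and
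\[
(u,\nabla u,r\nabla^2u)=(u_0,\nabla u_0,r\nabla^2u_0)+\rho\,\jet'W .
\]
For $i=2$ it vanishes at $W=0$. So outside the inclusion, wherever $\rho\,\jet'W$ is small, the first component of $\Cn_\eps(W)$ is
\begin{equation}\label{eq:factor}
\mathcal M(x,r,\rho\,\jet'W)\,\jet'W .
\end{equation}
Here $\mathcal M$ is smooth, is holomorphic in its last argument, and is holomorphic in all arguments near $x=0$. Its value at the origin gives $r^2A_0$. For small $r$ and $\rho\,\jet W$ we can therefore write \eqref{eq:factor} as
\begin{equation}\label{eq:neck}
\Ca(r\partial_r)W+rB_1\,\jet W+\rho B_2(\jet W,\jet W).
\end{equation}
The linear map $B_1$ and the bilinear map $B_2$ are convergent power series in $(r,\rho\,\jet W)$ with coefficients smooth on $S$.

In the variable $y$, on bounded sets, $\Cn_\eps(W)$ is holomorphic in $(\eps,W)$ near $(0,U)$. There $\Cn_0(U)=0$ and $\Cn_0'(U)=\Tin$. In the variable $x$, away from the origin, it is holomorphic near $(0,0)$, and $\Cn_0=\Tout$. We call these two forms the inner and the outer equation.

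On $\Dsf$ we use the spaces $H^k_b$ of the metric $r^{-2}dx^2$ and the norm
\[
\|W\|_X:=\eps^{1/2}|W(0)|+\|\rho^{1/2}(W-W(0))\|_{H^s_b}.
\]
The norm $\|\cdot\|_Y$ on the target is $\|\rho^{1/2}f\|_{H^{s-2}_b}$ plus the trace norms with the same weight. Since $\rho^{1/2}r=\eps^{1/2}r^{1/2}$, we have, uniformly in $\eps$,
\begin{equation}\label{eq:norms}
\|\rho^{1/2}\jet'W\|_{H^{s-2}_b}\le C\|W\|_X\le C'\|W\|_{H^s_b}.
\end{equation}

\subsection{Inclusions of complex size}

\begin{theorem}\label{thm:complex}
There are $\delta,C,T_0>0$ with the following properties.
\begin{itemize}
\item[(i)] For $0<\eps\le e^{-T_0}$, the ball $\|W-U(\cdot/\eps)\|_X\le\delta$ contains exactly one zero $W_\eps$ of $\Cn_\eps$. It is real, $\|W_\eps-U(\cdot/\eps)\|_X\to0$ as $\eps\searrow0$, and
\begin{equation}\label{eq:stab}
\|W-W_\eps\|_X\le C\|\Cn_\eps(W)\|_Y\quad\text{for all $W$ in the ball}.
\end{equation}
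We define $\Cj(\omega_\eps)$ by means of the state $u_\eps:=u_0+\eps W_\eps$.
\item[(ii)] The function $T\mapsto\Cj(\omega_{e^{-T}})$ has a bounded holomorphic extension to $T_0+\Sigma_\phi$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the complex problem.} Let $t_0$ be large, let $\ell\ge t_0$, and let $\Re z=1$, $|\arg z|\le\phi$. Put $T=2t_0+z\ell$ and $\eps=e^{-T}$. We replace $\Dsf$ by the union of three pieces:
\begin{gather*}
\{x=\eps y:\ y\in\VR^d,\ |y|\le e^{t_0}\},\qquad\{x=\eps e^{t_0+z\tau}\theta:\ 0\le\tau\le\ell,\ \theta\in S\},\\
\{x\in\Dsf:\ |x|\ge e^{-t_0}\}.
\end{gather*}
They meet along two spheres. On them we set $r=\eps\jy$, $r=\eps e^{t_0+z\tau}$ and $r=|x|$, respectively, and $\rho=\eps/r$. The gradient is $\eps^{-1}\nabla_y$ on the first piece and $r^{-1}(\theta z^{-1}\partial_\tau+\nabla_\theta)$ on the second.

We define $\Cn$ by the same formulas as before, and append the jumps of $W$ and $r\partial_rW$ across the two spheres. The norms are taken piecewise, with $|\eps|$ and $|\rho|$. The point $x$ is non-real only where $|x|\le e^{-t_0}$. There $u_0$ is a holomorphic solution of the background equation, so \eqref{eq:factor}--\eqref{eq:norms} remain valid.

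Let $W^0$ be $U$, cut off between $\ln|y|=t_0/3$ and $t_0/3+1$. Below, $o(1)$ refers to $t_0\to\infty$, uniformly in $z$ and in $\ell\ge\ell_0(t_0)$, where $\ell_0(t_0)$ is sufficiently large. By Lemma~\ref{lem:limit}(i), $W^0-U=o(1)$ in $H^s_b(\VR^d)$. The residual $\Cn(W^0)$ is supported in the first piece and tends to $\Cn_0(W^0)$ as $\ell\to\infty$. Hence
\begin{equation}\label{eq:res0}
\|\Cn(W^0)\|_Y=o(1).
\end{equation}
By \eqref{eq:norms}, $\rho\,\jet'(W-W^0)$ is small in $H^{s-2}_b$ on a ball about $W^0$ of small fixed radius. We use (A3) for bounded $y$ and \eqref{eq:factor} elsewhere. They show that $\Cn$ is holomorphic on this ball and bounded independently of $t_0,\ell,z$. Cauchy's inequalities give a uniform bound for $\Cn''$ on the ball of half the radius.

\emph{Step 2: uniform invertibility of $\Ct:=\Cn'(W^0)$.} Choose functions $\chi_1,\dots,\chi_4$ of $\ln|r|$ with $\sum\chi_i^2=1$ and derivatives $O(1/t_0)$, locally constant near all interfaces. We take $\chi_1$ supported in the first piece and $\chi_4$ in the third, both away from the spheres. Each of $\chi_2,\chi_3$ meets exactly one sphere. We also arrange that $|\rho|\le e^{-t_0/3}$ where $\chi_1\ne1$, and that $|r|\le e^{-t_0/3}$ where $\chi_4\ne1$.

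Let $\Ct_{(1)}=\Tin$ and $\Ct_{(4)}=\Tout$, and let $\Ct_{(2)},\Ct_{(3)}$ be the two operators of Lemma~\ref{lem:bent}. On the support of $\chi_i$, the norms of $X$ and $Y$ are equivalent to those of the $i$th model times a common factor. Write elements of $X$ as $c+W'$ with $c=W(0)$, and use the given splitting on $X_{\rm out}$. We let $\chi_4$ act by $c+W'\mapsto c+\chi_4W'$, and the other $\chi_i$ by $c+W'\mapsto\chi_iW'$. Then $\sum\chi_i^2=I$ also on $X$. We claim that
\[
\|\Ct\chi_i-\chi_i\Ct_{(i)}\|+\|\chi_i\Ct-\Ct_{(i)}\chi_i\|=o(1).
\]
Indeed, the commutators with the cut-offs are $O(1/t_0)$. On the support of $\chi_i$, the coefficients of $\Ct$ and $\Ct_{(i)}$ differ by $o(1)$ in $C^{s}$ with respect to the cylindrical metric. For $i=2,3$ this follows from \eqref{eq:neck}. It remains to consider the constant $c$. The function $\rho^{1/2}\Ct c$ is $O(|r|^{1/2}|\eps|^{1/2}|c|)$ with all cylindrical derivatives. Its norm on $\{\chi_4\ne1\}$ is therefore $O(e^{-t_0/6}\|c\|_X)$. The same holds for $\Tout c$, which proves the claim.

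By Lemmas~\ref{lem:limit} and~\ref{lem:bent}, $\sum\chi_i\Ct_{(i)}^{-1}\chi_i$ is uniformly bounded. By the claim it is a left and a right inverse of $\Ct$ up to $o(1)$. Hence $\|\Ct^{-1}\|\le C$.

\emph{Step 3: conclusion.} By Steps 1 and 2, $W\mapsto W-\Ct^{-1}\Cn(W)$ is a contraction with constant $1/2$ on a ball about $W^0$ of fixed radius $2\delta$, once $t_0$ is large. By \eqref{eq:res0} its fixed point is $W^0+o(1)$. For $z=1$ the fixed point is real. Its Cauchy data match on the two spheres, so it solves the original equation. Since $t_0$ can be taken arbitrarily large as $\eps\searrow0$, this proves (i).

Now fix $t_0$ and $\ell$, and let $z$ vary in a small complex disc. The implicit function theorem gives a solution that is holomorphic in $z$. The problems with parameters $(z,\ell)$ and $(z/\Re z,\ell\Re z)$ differ only by a dilation of $\tau$. By uniqueness, this solution is the one constructed above. Its restriction to $\Dsf'$ is thus a holomorphic function of $T$ in $2t_0+\ell_0+\Sigma_\phi$. Since $\|\eps W\|_{H^s(\Dsf')}\le C|\eps|^{1/2}$, Remark~\ref{rem:reduce} gives (ii).
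\end{proof}

\subsection{Spaces of truncated expansions}

We now fix a large integer $N$. All constants $C$ are independent of $N$. Put $\mu:=N^4$ and $Z:=(0,\infty)\times S$.

\begin{definition}
For $s-2\le k\le s$, the space $\Cq^k$ consists of the functions
\[
f=\sum_{j=0}^{2N}\sum_{i=0}^{2j}e^{-jt}(t/\mu)^if_{ji}(\theta)+e^{-(2N+1/2)t}\tilde f
\]
on $Z$, with norm $\sum\|f_{ji}\|_{H^k(S)}+\|\tilde f\|_{H^k(Z)}$. The \emph{exponents} of $e^{qt}f$ are the numbers $q-j$ for which some $f_{ji}\ne0$.
\end{definition}

For $i\le8N$ we have $e^{-t/4}(t/\mu)^i\le1$. Together with the algebra property of $H^k$, this gives the following facts, each with constant $N^C$.
\begin{itemize}
\item $\Cq^k$ is an algebra, and it acts by multiplication on every $e^{\beta t}H^k(Z)$.
\item First order derivatives map $\Cq^k$ to $\Cq^{k-1}$.
\item If all exponents of $f\in\Cq^k$ are at most $-j$, where $0\le j\le2N$, then $f\in e^{-(j-1/2)t}H^k(Z)$.
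\item Functions in $H^k(Z)$ supported in $t\le1/N$ belong to $\Cq^k$.
\end{itemize}
We fix a cut-off $\chi(t)=\chi_0(Nt)$, where $\chi_0=0$ on $(-\infty,\frac13]$ and $\chi_0=1$ on $[\frac23,\infty)$.

Let $\beta_0:=-\frac12$, and let $\beta_n:=\frac12$ for $1\le n\le N$. We denote by
\[
\Cv_n\subset e^{2nt}\Cq^s,\qquad\Cf_n\subset e^{(2n-1)t}\Cq^{s-2}
\]
the closed subspaces of functions with no exponent above $\beta_n$. The next lemma applies equally to $\Ca(-\partial_t)$.

\begin{lemma}\label{lem:green}
Let $f\in\Cf_n$ vanish near $t=0$, and extend it by zero. Then $(\Cg_{\beta_n}f)|_Z\in\Cv_n$, with norm at most $\kappa_N^C\|f\|$.
\end{lemma}

\begin{proof}
Put $\beta'=2n-2N-\frac12$. Consider a term $e^{\lambda t}g(t,\theta)$ of $f$ with $\lambda>\beta'$. By Lemma~\ref{lem:pencil},
\[
\zeta^2\Ca(\lambda+\zeta)^{-1}=\sum_{l\ge0}\mathcal R_l\zeta^l,\qquad\|\mathcal R_l\|\le2^l\kappa_N^C .
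\]
Let $g_2$ be the second primitive of $g$ in $t$ that vanishes to second order at $0$. Then $\Ca(\partial_t)$ maps $e^{\lambda t}\sum_l\mathcal R_l\partial_t^lg_2$ to $e^{\lambda t}g$. On polynomials of degree at most $4N$, the operator $\partial_t$ has norm at most $4N/\mu\le1/4$. This particular solution therefore obeys the required bound. Its degree exceeds that of $g$ by at most two, which is allowed in $\Cv_n$.

Let $v$ be the sum of these particular solutions. Then $f':=f-\Ca(\partial_t)(\chi v)$ is supported in $t>0$ and has norm at most $\kappa_N^C\|f\|$ in $e^{\beta't}H^{s-2}$. By (F1),
\[
\Cg_{\beta_n}f=\chi v+\Cg_{\beta'}f'+\text{the residues at the integers in }(\beta',\beta_n).
\]
There are at most $2N$ residues, and each has degree at most one in $t$. At these integers the Laplace transform of $f'$ and its derivative are bounded by $C\|f'\|$. Lemma~\ref{lem:pencil} now bounds all terms.
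\end{proof}

Next we move the two cylindrical ends so far out that the last two terms of \eqref{eq:neck} are small compared with $\kappa_N^{-C}$. Put $R:=\kappa_N^{C_0}$, with $C_0$ large, and introduce
\[
|y|=Re^{t},\qquad|x|=R^{-1}e^{-t'},\qquad h:=R^2\eps,\qquad L:=\ln h=-t-t'.
\]
Then $\rho=R^{-1}e^{-t}$ and $r=R^{-1}e^{-t'}$. On the inner end $t>0$ we have $r=R^{-1}\sigma e^{-t}$ with $\sigma=he^{2t}$. Thus \eqref{eq:neck} takes the form
\begin{equation}\label{eq:end}
\Ca(\partial_t)W+e^{-t}\Cb(\sigma,\jet W),\qquad\Cb(\sigma,v)=R^{-1}\big(\sigma B_1v+B_2(v,v)\big).
\end{equation}
On the outer end $t'>0$ the same holds with $t'$ in place of $t$, with $\Ca(-\partial_{t'})$, and with the factor $\sigma$ moved to $B_2$. For large $C_0$, the map $\Cb$ is holomorphic for $|\sigma|<1$ and $v$ in the ball of radius $R^{1/4}$ in $\Cq^{s-2}$. It has Lipschitz constant at most $R^{-1/2}$ in $v$ there. The same is true in $e^{-t/2}H^{s-2}(Z)$.

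\begin{lemma}\label{lem:reg}
The constant $C_0$ can be chosen, independently of $N$, so that the following holds.
\begin{itemize}
\item[(i)] On the inner end, $U\in\Cv_0$ with norm at most $R^{1/8}$.
\item[(ii)] Let $1\le n\le N$ and $f\in\Cf_n$. Suppose that $V\in e^{t/2}H^s(Z)$ solves $\Tin V=f$ on the inner end, or $\Tout V=f$ on the outer end. Then $V\in\Cv_n$, with norm at most $\kappa_N^C(\|f\|+\|V\|_{H^s((0,1)\times S)})$.
\end{itemize}
\end{lemma}

\begin{proof}
ad (i): By Lemma~\ref{lem:limit}, $U$ has norm at most $C$ in $e^{-t/2}H^s(Z)$. Applying $\Cg_{-1/2}$ to the equation for $\chi U$ shows that $U$ is a fixed point of
\[
v\mapsto(1-\chi)U+\Cg_{-1/2}\big([\Ca(\partial_t),\chi]U-\chi e^{-t}\Cb(0,\jet v)\big).
\]
By Lemma~\ref{lem:green}, this map sends $0$ to an element of $\Cv_0$ of norm at most $\kappa_N^C$. Its Lipschitz constant is at most $\kappa_N^CR^{-1/2}$, both on the ball of radius $R^{1/8}$ in $\Cv_0$ and on the ball of radius $R^{1/5}$ in $e^{-t/2}H^s(Z)$. These exponents $C$ do not depend on $C_0$. For large $C_0$ the map is a contraction of both balls, and the first ball lies in the second. The two fixed points coincide, which proves (i).

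ad (ii): On its end, the operator is $\Ca(\pm\partial_t)+e^{-t}B\,\jet$, where $B=\partial_v\Cb(0,\jet U)$ or $B=\partial_v\Cb(0,0)$. By (i), $\|B\|_{\Cq^{s-2}}\le CR^{-1/2}$. The function $V$ is a fixed point of the affine map
\[
v\mapsto(1-\chi)V+\Cg_{1/2}\big([\Ca(\pm\partial_t),\chi]V+\chi f-\chi e^{-t}B\,\jet v\big).
\]
This map is a contraction of both $e^{t/2}H^s(Z)$ and $\Cv_n$. The claim follows as in (i).
\end{proof}

\subsection{Asymptotic expansion of arbitrary order}

We now match an inner and an outer expansion. In this subsection $L\in\VC$ is a parameter independent of $h$, and $t'=-L-t$. We seek $V_n(y)$ and $w_n(x)$ that lie in $e^{2nt}\Cq^s$ and $e^{2nt'}\Cq^s$ on their ends, with explicit terms
\begin{equation}\label{eq:terms}
V_a:\ \sum_{b=0}^{2N-a}e^{(a-b)t}c_{ab}(t,\theta),\qquad\qquad w_b:\ \sum_{a=0}^{2N-b}e^{(b-a)t'}c'_{ab}(t',\theta).
\end{equation}
Thus $c_{ab}$ and $c'_{ab}$ have degree at most $2(a+b)$ in their first variable. Note that $h^ae^{(a-b)t}=e^{-at'-bt}=h^be^{(b-a)t'}$ when $h=e^L$. Let $x_n(L)$ be the sum of the norms of $V_n,w_n$ on the ends and of their $H^s_b$ norms on the cores $\{|y|<eR\}$ and $\{x\in\Dsf:|x|>1/(eR)\}$.

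\begin{proposition}\label{prop:match}
There are such functions $V_n,w_n$ for $0\le n\le N$, with $V_0=U$ and $w_0=0$, that have the following properties.
\begin{itemize}
\item[(i)] The sums $W^{\rm in}:=\sum h^nV_n$ and $W^{\rm out}:=\sum h^nw_n$ solve the inner and the outer equation modulo $h^{N+1}$. Moreover $c_{ab}(t,\theta)=c'_{ab}(t',\theta)$ for $a,b\le N$.
\item[(ii)] They are polynomials in $L$ of degree at most $8n^2$. For $n\ge1$ we have $x_n(L)\le R^{Cn}$ if $|L|\le N^3$, and $x_n(L)\le R^{Cn}e^{|L|/20}$ for all $L$.
\end{itemize}
\end{proposition}

\begin{proof}
ad (i): Insert a formal series $\sum e^{-at'-bt}c_{ab}$ into \eqref{eq:neck}. The coefficient of $e^{-at'-bt}$ vanishes if and only if
\begin{equation}\label{eq:ab}
\Ca(a-b+\partial_t)c_{ab}+H_{ab}=0 .
\end{equation}
The last two terms of \eqref{eq:neck} carry a factor $r$ or $\rho$. Hence $H_{ab}$ depends only on the $c_{a'b'}$ with $a'\le a$, $b'\le b$ and $(a',b')\ne(a,b)$. The left hand side of \eqref{eq:ab} is also the coefficient of $h^ae^{(a-b)t}$ in the inner equation. With $c'$ in place of $c$, it is the coefficient of $h^be^{(b-a)t'}$ in the outer equation.

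We argue by induction, starting from $c_{00}=c_{00}'=0$. Suppose that the terms of order below $n$ are constructed, and that $c_{ab}=c'_{ab}$ for $a,b<n$. The equations of order $n$ read
\[
\Tin V_n=f_n,\qquad\Tout w_n=f_n',
\]
with right hand sides built from earlier terms. By \eqref{eq:end}, on the ends these lie in $e^{(2n-1)t}\Cq^{s-2}$ and $e^{(2n-1)t'}\Cq^{s-2}$.

For $b<n$ we read $c'_{nb}$ from $w_b$, and set
\[
c_{nb}:=c'_{nb},\qquad\Theta:=\chi(t)\sum_{b<n}e^{(n-b)t}c_{nb}.
\]
The outer equations of order below $n$ give \eqref{eq:ab} for the indices $(n,b)$ with $b<n$. Hence all terms of $f_n-\Tin\Theta$ with positive exponents cancel, and this function lies in $\Cf_n$. By Lemma~\ref{lem:limit} we can define
\[
\tilde V_n:=\Theta+\Tin^{-1}(f_n-\Tin\Theta).
\]
By Lemma~\ref{lem:reg}(ii) it has the form \eqref{eq:terms}. This determines $c_{nb}$ for $b\ge n$.

Next we read $c_{an}$, $a\le n$, from $V_0,\dots,V_{n-1},\tilde V_n$, and put $\Theta':=\chi(t')\sum_{a\le n}e^{(n-a)t'}c_{an}$. The inner equations of order at most $n$ give \eqref{eq:ab} for the indices $(a,n)$ with $a\le n$. Hence $f_n'-\Tout\Theta'$ has only negative exponents, and we can define
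\[
w_n:=\Theta'+\Tout^{-1}(f_n'-\Tout\Theta').
\]
The last term is a constant $c$ plus a decaying function, and Lemma~\ref{lem:reg}(ii) applies to it. Thus $c'_{an}=c_{an}$ for $a<n$, and $c'_{nn}=c_{nn}+c$. Since $\Tin c=0$, the choice $V_n:=\tilde V_n+c$ completes the induction.

ad (ii): For $n\ge2$, the right hand sides and the earlier terms have degree at most $8((n-1)^2+1)$ in $L$. For $n=1$ they have degree $0$. Each of the two substitutions $t'=-L-t$ raises the degree by at most $4n$. So the new terms have degree at most $8n^2$.

Let $|L|\le N^3$. A substitution then increases norms by a factor of at most $(1+N^3/\mu)^{4N}\le e^4$. Passing to the norms of Lemma~\ref{lem:limit} and back costs a factor $R^C$, and so does Lemma~\ref{lem:reg}. On the cores and on the ends, the nonlinear maps are holomorphic and bounded by $R^C$ on balls of radius $R^{-C}$ about the terms of order zero. Cauchy's inequalities therefore give, with $M=R^C$,
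\begin{equation}\label{eq:major}
x_n\le\sum M^{1+k+l}x_{n_1}\cdots x_{n_l}.
\end{equation}
The sum runs over $k,l\ge0$ and $1\le n_i<n$ with $k+n_1+\dots+n_l=n$. The contributions of earlier terms to $\Theta$ and $\Theta'$ are covered by $l\le1$.

Let $\xi_n$ solve \eqref{eq:major} with equality and $M=1$. The series $\xi=\sum_{n\ge1}\xi_n\zeta^n$ satisfies
\[
\xi=\frac1{(1-\zeta)(1-\xi)}-1-\xi,
\]
so $\xi_n\le C^n$ by the implicit function theorem. The pairs $(k,l)=(0,0),(0,1)$ do not occur in \eqref{eq:major}, and all other pairs satisfy $1+k+l\le3(2k+l-1)$. By induction, $x_n\le M^{3(2n-1)}\xi_n\le R^{Cn}$.

For $|L|>N^3$, the maximum principle for polynomials gives the additional factor $(|L|/N^3)^{8N^2}\le e^{8|L|/N}$. For $N\ge160$ this is at most $e^{|L|/20}$.
\end{proof}

\subsection{Remainder estimates}

We return to $L=\ln h$.

\begin{proposition}\label{prop:rem}
There is a constant $C_1$ such that for $0<h\le R^{-C_1}$ and $1\le n\le N$,
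\[
\|h^nw_n\|_{H^s(\Dsf')}\le h^{n/6},\qquad\|u_\eps-u_0-\eps W^{\rm out}\|_{H^s(\Dsf')}\le Ch^{N/7}.
\]
\end{proposition}

\begin{proof}
Let $\Dsf_{\rm in}$ and $\Dsf_{\rm out}$ be the regions $t<|L|/2+1$ and $t'<|L|/2+1$, including the respective cores. The exponents of $V_n$ are at most $n$. Hence for $n\ge1$ and large $C_1$,
\begin{equation}\label{eq:small}
\|h^nV_n\|_{H^s_b(\Dsf_{\rm in})}\le R^{Cn}h^{\,n-(n+1/2)/2-1/20}\le(R^Ch^{1/5})^n\le h^{n/6}.
\end{equation}
The same holds for $h^nw_n$ on $\Dsf_{\rm out}$.

Keep $L$ fixed and consider the function $\zeta\mapsto\Cn_{\zeta\eps}(\sum\zeta^nh^nV_n)$, written in the variable $y$ on $\Dsf_{\rm in}$. For $|\zeta|\le h^{-1/7}$, the quantity $\zeta\eps\jy$ is small, and by \eqref{eq:small} the argument is close to $U$ in $H^s_b$. So this function is holomorphic and bounded by $C$ in the unweighted norms. It vanishes to order $N+1$ at $\zeta=0$. By the Schwarz lemma, the residual of $W^{\rm in}$ on $\Dsf_{\rm in}$ is at most $Ch^{N/7}$. The same argument in the variable $x$ applies to $W^{\rm out}$ on $\Dsf_{\rm out}$.

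On the overlap, compare both sums with $\sum_{a,b\le N}e^{-at'-bt}c_{ab}$. The omitted part of $h^nV_n$ is $(he^{2t})^n$ times an element of $\Cq^s$ whose exponents are at most $-N-1$. Since $he^{2t}\le e^2$ there, and since the same holds for $w_n$, we get
\[
\|W^{\rm in}-W^{\rm out}\|_{H^s_b(\Dsf_{\rm in}\cap\Dsf_{\rm out})}\le R^{CN}h^{N/2}\le h^{N/7}.
\]
We glue the two sums with a fixed cut-off on the overlap. The resulting function $W$ satisfies $\|\Cn_\eps(W)\|_Y\le Ch^{N/7}$. By \eqref{eq:norms}, \eqref{eq:small} and Lemma~\ref{lem:limit}(i), it also satisfies $\|W-U(\cdot/\eps)\|_X\le Ch^{1/6}\le\delta$. Now \eqref{eq:stab} proves the claim.
\end{proof}

\section{Computation of the cost from the topological derivatives}\label{sec:main}

\subsection{Growth of the topological derivatives}

\begin{theorem}\label{thm:rem}
Let Assumption~\ref{ass} hold. Then there are real polynomials $P_n$ and constants $C,\eps_0>0$ such that, for all $N\ge1$ and $0<\eps\le\eps_0$,
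\begin{equation}\label{eq:rem}
\Big|\Cj(\omega_\eps)-\Cj(\emptyset)-\sum_{n=1}^{N-1}\eps^nP_n(\ln\eps)\Big|\le M_N\,\eps^{N-1/2}.
\end{equation}
Moreover $|P_n(L)|\le M_Ne^{|L|/20}$ for $n<N$ and $L\in\VC$. Here $M_N=e^{CN^2}$. For problems of Laplace type one can take $M_N=(2N)^{CN}$.
\end{theorem}

\begin{proof}
Let $N$ be large. For fixed $L$ we expand
\[
J\Big(u_0+R^{-2}h\sum_{n\le N}h^nw_n\Big)-J(u_0)=\sum_{n\ge1}h^nQ_n(L).
\]
By Proposition~\ref{prop:match}, $Q_n$ is a polynomial of degree at most $8n^2$. For $|L|\le N^3$ the left hand side is holomorphic and bounded in $|h|\le R^{-C}$, so $|Q_n(L)|\le R^{Cn}$. As in that proposition, $|Q_n(L)|\le R^{Cn}e^{|L|/20}$ for all $L$ and $n\le N$.

Now let $L=\ln h$ with $h\le R^{-C_1}$. By Proposition~\ref{prop:rem}, the left hand side stays holomorphic and bounded if $h$ is replaced by $\zeta h$, with $|\zeta|\le h^{-1/7}$ and $L$ fixed. So the terms with $n>N$ sum to $O(h^{N/7})$. Put $P_n^N(L):=R^{2n}Q_n(L+2\ln R)$. Using Proposition~\ref{prop:rem} once more, we obtain for $\eps\le R^{-C}$
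\[
\Big|\Cj(\omega_\eps)-\Cj(\emptyset)-\sum_{n\le N}\eps^nP_n^N(\ln\eps)\Big|\le R^{CN}\eps^{N/7},\qquad|P_n^N(L)|\le R^{CN}e^{|L|/20}.
\]
Asymptotic expansions are unique. Hence $P_n:=P_n^N$ is real and independent of $N$ for $N>7n$.

We use the last estimate with $7N$ in place of $N$, and move the terms with $n\ge N$ into the remainder. This gives \eqref{eq:rem} with $M_N=\kappa_N^{CN}$ for $\eps\le\kappa_N^{-C}$. For $\kappa_N^{-C}\le\eps\le\eps_0$, the left hand side of \eqref{eq:rem} is at most $\kappa_N^{CN}$, while $\eps^N\ge\kappa_N^{-CN}$. So \eqref{eq:rem} holds there too after enlarging $C$. A further enlargement covers the finitely many small $N$.
\end{proof}

For problems of Laplace type we may choose $N$ as the integer part of $\frac12(e\eps)^{-1/C}$. The truncation error is then at most $\exp(-c\,\eps^{-1/C})$ for small $\eps$, with some $c>0$.

\subsection{The summation formula}

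\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass} hold, and suppose that one of the following is true.
\begin{itemize}
\item[(a)] The angle $\pi/4$ is admissible, and $\gamma>2$ is sufficiently close to $2$.
\item[(b)] The problem is of Laplace type, and $\gamma>1$ is arbitrary.
\end{itemize}
Then there is $\eps_1>0$ such that for every $0<\eps<\eps_1$,
\[
\Cj(\omega_\eps)=\Cj(\emptyset)+\lim_{\tau\searrow0}\ \sum_{n\ge1}P_n(\partial_p)\big[\eps^pe^{-\tau p^\gamma}\big]_{p=n}.
\]
For each $\tau>0$ the series converges absolutely. For fixed $\eps$ its sum differs from the limit by $O(\tau)$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:sum} to $j(T)=\Cj(\omega_{e^{-T}})-\Cj(\emptyset)$. Hypothesis (1) is Theorem~\ref{thm:complex}(ii), and the estimates in (2) are Theorem~\ref{thm:rem}.

In case (a) some $\phi>\pi/4$ is admissible. Then $\pi/(\pi-2\phi)>2$, and every $\gamma$ between these two numbers satisfies $CN^2=o(N^\gamma)$. In case (b) we choose $\phi$ so close to $\pi/2$ that $\gamma<\pi/(\pi-2\phi)$, and we use $CN\ln(2N)=o(N^\gamma)$.
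\end{proof}

\begin{corollary}\label{cor:qa}
Consider problems that satisfy Assumption~\ref{ass} and for which $\pi/4$ is admissible.
\begin{itemize}
\item[(i)] If two such problems have the same topological derivatives, then their variations $\Cj(\omega_\eps)-\Cj(\emptyset)$ agree for all small $\eps$.
\item[(ii)] Either $\Cj(\omega_\eps)=\Cj(\emptyset)$ for all small $\eps$, or some topological derivative is nonzero. In the second case the variation has the sign of the leading term of \eqref{eq:series} for all small $\eps$.
\end{itemize}
\end{corollary}

\begin{proof}
Both items follow from Theorem~\ref{thm:sum} and \eqref{eq:rem}. For (i) we use the same $\gamma$ for both problems.
\end{proof}

\subsection{Application to nonlinear elasticity}

Let $m=d$, $a_i=\partial\Psi_i(I+\nabla u)$ and $b_i=-f_i(x)$. We assume that the stored energies $\Psi_i$ are real analytic on the matrices with positive determinant. We also assume that the forces and the cost densities are real analytic for $x$ near $\overline\Dsf$ and all values of their other arguments. The compliance and the two tracking functionals of \cite{BS}, with analytic targets, are examples.

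\begin{proposition}\label{prop:elast}\leavevmode
\begin{itemize}
\item[(i)] Suppose that $\partial\Psi_i(I)=0$, and that $\mathbb C_i:=\partial^2\Psi_i(I)$ are elasticity tensors that are positive definite on symmetric matrices, with $\mathbb C_2$ isotropic. Let $f_2,u_D,u_N$ be smooth and sufficiently small in $C^s$. Then Assumption~\ref{ass} holds and $\pi/4$ is admissible, so Theorem~\ref{thm:sum} applies.
\item[(ii)] Let $\Psi_2(E)=\frac{\mu_2}2|E|^2+g(\det E)$ with $\mu_2>0$ and $g$ convex. Then $\pi/4$ is admissible whenever the ratio of the largest to the smallest singular value of $E_0:=I+\nabla u_0(0)$ is less than $3+2\sqrt2$. So Theorem~\ref{thm:sum} applies to every such state that satisfies Assumption~\ref{ass}.
\end{itemize}
\end{proposition}

\begin{proof}
ad (i): Korn's inequality and the implicit function theorem give a small solution $u_0\in H^s(\Dsf)^d$. It is smooth by elliptic regularity, and its linearisation is coercive.

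For the corrector, consider the equation $\Div(\mathbb C_\omega\nabla v+G)=0$ in $\VR^d$. By the Lax--Milgram theorem and regularity for transmission problems, $G\mapsto\nabla v$ is bounded on the piecewise space $H^s(\VR^d)$ of the Euclidean metric. The function $a_\omega(\Xi+\nabla U)-a_2(\Xi)$ lies in this space and depends analytically on small $(\Xi,\nabla U)$. So the implicit function theorem gives a small corrector for $\Xi=\nabla u_0(0)$. Its gradient tends to zero at infinity, and it is piecewise smooth by elliptic regularity. The inequality in (A2) follows from Korn's inequality, because $\partial\bar a_\omega(\nabla U)$ is uniformly close to $\mathbb C_\omega$.

The isotropic Lam\'e symbol has determinant $c|\xi|^{2d}$. Admissibility of $\pi/4$ persists under small changes of the symbol.

ad (ii): The determinant is affine along rank-one lines, so
\[
\Asf(\xi)=\mu_2|\xi|^2I+g''(\det E_0)\,(\cof E_0)\xi\otimes(\cof E_0)\xi .
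\]
Hence $\det\Asf(\xi)=(\mu_2|\xi|^2)^{d-1}\,\xi\cdot Q\xi$, where $Q=\mu_2I+g''(\det E_0)(\cof E_0)^\top\cof E_0$. Let $k$ be the ratio of the singular values. Then $Q$ has condition number at most $k^2$. After the substitution $\xi=Q^{-1/4}\xi'$, both quadratic factors have condition number at most $k$. For such a form $q$ and orthonormal $\theta,\eta$, Wielandt's inequality shows that the roots of $q(\zeta\theta+\eta)$ satisfy
\[
|\cos\arg\zeta|=\frac{|q(\theta,\eta)|}{\sqrt{q(\theta)q(\eta)}}\le\frac{k-1}{k+1}.
\]
This is less than $1/\sqrt2$ for $k<3+2\sqrt2$.
\end{proof}

\section{Divergence of the topological expansion}\label{sec:div}

We now show that the factor $e^{-\tau p^\gamma}$ cannot be omitted. Let $\Gamma=\partial\Dsf$ and $u_D=0$. We consider two models with a load amplitude $\lambda\in\VR$.
\begin{itemize}
\item[(M3)] Let $d=3$, let $k_1,k_2,c_2>0$ and $c_1\ge0$ be constants, and let $f$ be analytic near $\overline\Dsf$. The state equation and the cost are
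\[
-\Div(k_\Omega\nabla u)+c_\Omega u^3=f+\lambda\chi_\Omega,\qquad\Cj(\Omega)=\int_\Dsf(f+\lambda\chi_\Omega)u\,dx .
\]
\item[(M2)] Let $d=2$ and let $\alpha>0$ be small. The state equation and the cost are
\[
-\Delta u=\alpha(1-u)^{-2}+\lambda\chi_\Omega,\qquad\Cj(\Omega)=\int_\Dsf u\,dx ,
\]
and $u_0$ is the small solution for $\Omega=\emptyset$.
\end{itemize}
In both models the linearisation at $u_0$ is coercive, and the corrector equation is linear and coercive. So Assumption~\ref{ass} holds, and Theorem~\ref{thm:sum}(b) applies for every $\lambda$. We put $n_k:=3k-1$ for (M3) and $n_k:=2k$ for (M2).

\begin{lemma}\label{lem:powers}
In both models, for each $\lambda$ and all small $\eps$ we have $\Cj(\omega_\eps)=\sum_{k\ge0}\lambda^kJ_k(\eps)$. The $J_k$ do not depend on $\lambda$, and for $k\ge1$,
\[
|J_k(\eps)|\le\eps^{n_k}(C|\ln\eps|)^k,\qquad\eps^{-n_k}J_k(\eps)\to I_k\quad\text{as }\eps\searrow0 .
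\]
There is $c>0$ such that $|I_{2j+2}|\ge c^jj!$ for $j\ge1$ in (M3), and $I_k\ge c^kk!$ for $k\ge2$ in (M2).
\end{lemma}

\begin{proof}
ad (M3): Let $u^0_\eps$ be the state for $\lambda=0$. It is uniformly bounded by the maximum principle. Put
\[
v(y)=\eps(u_\eps-u_\eps^0)(\eps y),\qquad q(y)=\eps u_\eps^0(\eps y),\qquad\nu=\lambda\eps^3 .
\]
On $\eps^{-1}\Dsf$ we have $|q|\le C\eps\le C'/\jy$ and
\begin{equation}\label{eq:fix}
v=G^\eps\big(\nu\chi_\omega-c_\omega(3qv^2+v^3)\big),
\end{equation}
where $G^\eps$ is the Dirichlet Green operator of $-\Div(k_\omega\nabla\,\cdot\,)+3c_\omega q^2$. Let $G$ be the Green operator of $-\Div(k_\omega\nabla\,\cdot\,)$ in $\VR^3$. Its kernel is symmetric, and it is bounded above and below by positive multiples of $|y-y'|^{-1}$ \cite{LSW}. By the maximum principle, $0\le G^\eps\le G$. Moreover
\begin{equation}\label{eq:log}
G\big(\jy^{-3}\ln^k(2+|y|)\big)\le C_k\,\jy^{-1}\ln^{k+1}(2+|y|).
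\end{equation}

By \eqref{eq:log} with $k=0$, equation \eqref{eq:fix} is solved by contraction in the norm $\sup\jy|v|$ for complex $|\nu|\le c/|\ln\eps|$. For real $\nu$ this solution is the state, which is unique by monotonicity. Hence $v=\sum_{k\ge1}\nu^kv_k^\eps$ with $|v_k^\eps|\le(C|\ln\eps|)^k/\jy$.

Induction with \eqref{eq:log} also gives $|v_k^\eps|\le C_k\jy^{-1}\ln^{k-1}(2+|y|)$. For bounded $g$ with compact support, $G^\eps g\to Gg$ locally uniformly. Indeed, the functions $G^\eps g$ are locally equicontinuous and $O(1/\jy)$, and the limit equation has only one decaying solution. By induction and dominated convergence, $v_k^\eps$ converges pointwise to a function $v_k$. We have $v_{2j}=0$ and $v_{2j+1}=(-1)^jZ_j$, where
\[
Z_0=G\chi_\omega,\qquad Z_j=G\Big(c_\omega\sum_{j_1+j_2+j_3=j-1}Z_{j_1}Z_{j_2}Z_{j_3}\Big)>0 .
\]
The cost is
\[
\Cj(\omega_\eps)=\int_\Dsf(f+\lambda\chi_{\omega_\eps})u^0_\eps\,dx+\eps^2\int_{\eps^{-1}\Dsf}f(\eps y)v\,dy+\frac\nu\eps\int_\omega v\,dy .
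\]
Since $\eps^2\int_{\eps^{-1}\Dsf}\jy^{-1}dy\le C$, the first assertions follow, with $I_1=0$ and $I_k=\int_\omega v_{k-1}\,dy$ for $k\ge2$.

For the lower bound let $\omega\subset\{|y|<R_0\}$ and put $t=\ln(|y|/R_0)$. We claim that there are $A,B>0$ with
\[
Z_j(y)\ge A(Bt)^j/|y|\quad\text{for }t\ge0 .
\]
For $j=0$ this fixes $A$. For $j\ge1$ we integrate only over $R_0<|y'|<|y|$, where the kernel of $G$ is at least $c/|y|$. There are $j(j+1)/2\ge j$ triples, so by induction
\[
Z_j(y)\ge\frac{c\,c_2}{|y|}\,j\,A^3B^{j-1}\,\frac{4\pi t^j}{j}.
\]
This proves the claim with $B=4\pi c\,c_2A^2$. By the symmetry of $G$,
\[
\int_\omega Z_{j+1}\,dy\ge c_2\int_{|y|>R_0}Z_0^3Z_j\,dy\ge\frac{4\pi c_2A^4B^j}{R_0}\int_0^\infty t^je^{-t}\,dt=\frac{4\pi c_2A^4}{R_0}B^j\,j!\,.
\]

ad (M2): Let $G$ now be the Dirichlet Green operator of $-\Delta-2\alpha(1-u_0)^{-3}$ in $\Dsf$. For small $\alpha$ we have $0\le u_0\le1/2$. A Neumann series shows that the kernel of $G$ lies between that of $-\Delta$ and $C\ln(C/|x-x'|)$. With $v=u_\eps-u_0$ and $\nu=\lambda\eps^2$,
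\[
v=G\Big(\nu\eps^{-2}\chi_{\omega_\eps}+\sum_{l\ge2}g_lv^l\Big),\qquad\alpha\le g_l:=\alpha(l+1)(1-u_0)^{-l-2}\le C^l .
\]
For complex $|\nu|\le c/|\ln\eps|$ this equation has a unique small solution in $L_\infty$. Hence $v=\sum\nu^kv_k^\eps$ with $|v_k^\eps|\le(C|\ln\eps|)^k$. We have $v_1^\eps\to v_1:=|\omega|G(\cdot,0)$ in every $L_p$ with $p<\infty$. By induction, $v_k^\eps\to v_k\ge0$ in the same sense, and $v_k\ge\alpha G(v_1^k)$ for $k\ge2$. For a small $r_0>0$ this yields
\[
I_k=\int_\Dsf v_k\,dx\ge c\int_{|x|<r_0}\big(c\ln(r_0/|x|)\big)^k\,dx=\pi r_0^2\,c\,(c/2)^k\,k!\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:div}
Let $\Dsf$ and $\omega$ be any bounded smooth sets as in the introduction, and fix $L\in\VR$. Then for all $\lambda\in\VR$ outside a set of logarithmic capacity zero,
\[
\limsup_{j\to\infty}\Big(\frac{|P_{6j+5}(L)|}{j!}\Big)^{1/j}>0\quad\text{in (M3)},\qquad\limsup_{k\to\infty}\Big(\frac{|P_{2k}(L)|}{k!}\Big)^{1/k}>0\quad\text{in (M2)}.
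\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:powers}, for every $K$ we have $\Cj(\omega_\eps)=\sum_{k\le K}\lambda^kJ_k(\eps)+O(\eps^{n_K+1})$. We use this for $K+1$ distinct values of $\lambda$ and invert the Vandermonde matrix. Theorem~\ref{thm:rem} then shows that each $J_k$ has an expansion of the form \eqref{eq:series}.

Now we compare the terms of order $\eps^{n_k}$. The $J_{k'}$ with $k'>k$ have no such term, and that of $J_k$ is $I_k\eps^{n_k}$. Hence $P_{n_k}(L)$ is a polynomial in $\lambda$ of degree at most $k$, and the coefficient of $\lambda^k$ is $I_k$.

Let $k\ge4$ run through the even integers in (M3), and through all integers in (M2). Then $q_k(\lambda):=P_{n_k}(L)/I_k$ is monic of degree $k$. For $\delta>0$, the set $\{\lambda\in\VC:|q_k|\le\delta^k\}$ has capacity $\delta$ \cite[Theorem 5.2.5]{Ran}. The compact sets
\[
\{\lambda\in\VC:\ |q_k(\lambda)|\le\delta^k\text{ for all }k\ge K\}
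\]
increase with $K$, so their union has capacity at most $\delta$ \cite[Theorem 5.1.3]{Ran}. The set on which $|q_k|^{1/k}\to0$ lies in this union for every $\delta$, and thus has capacity zero. Outside it, the lower bounds of Lemma~\ref{lem:powers} give the claim.
\end{proof}

\begin{remark}
Sets of capacity zero have Lebesgue measure and Hausdorff dimension zero. Take $L=0$. Then for all $\lambda$ outside one such set, the terms of \eqref{eq:series} that contain no logarithm are unbounded for every $\eps>0$. Take instead $L=\ln\eps$ for a given $\eps$. Then the grouped series $\sum\eps^nP_n(\ln\eps)$ also diverges, again for all $\lambda$ outside a set of capacity zero. In particular the constants $M_N$ in Theorem~\ref{thm:rem} cannot be replaced by $C^N$.
\end{remark}

\section{Conclusion}

For analytic nonlinear problems the topological expansion can diverge factorially, even for a monotone cubic nonlinearity. It nevertheless determines the cost of all small inclusions, provided that the limit problems are regular and nondegenerate and the angle $\pi/4$ is admissible. The cost is then given by the linear formula \eqref{eq:sum}, and the topological derivatives always decide whether a small inclusion of a given shape raises the cost, lowers it, or leaves it unchanged.

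Three restrictions remain. We do not know whether the angle condition is necessary for strongly anisotropic systems. The growth rates in Theorem~\ref{thm:rem} are not claimed to be optimal. Finally, at large strains the existence and nondegeneracy of the state and the corrector are hypotheses, which we verified only for small loads.

\begin{thebibliography}{99}\small
\bibitem{AC} J. Aguilar and J. M. Combes. A class of analytic perturbations for one-body Schr\"odinger Hamiltonians. \emph{Comm. Math. Phys.} 22, 1971.
\bibitem{Am} S. Amstutz. Topological sensitivity analysis for some nonlinear PDE systems. \emph{J. Math. Pures Appl.} 85, 2006.
\bibitem{AB} S. Amstutz and A. Bonnaf\'e. Topological derivatives for a class of quasilinear elliptic equations. \emph{J. Math. Pures Appl.} 107, 2017.
\bibitem{AG} S. Amstutz and P. Gangl. Topological derivative for the nonlinear magnetostatic problem. \emph{Electron. Trans. Numer. Anal.} 51, 2019.
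\bibitem{BGS} P. Baumann, P. Gangl and K. Sturm. Complete topological asymptotic expansion for $L_2$ and $H^1$ tracking-type cost functionals in dimension two and three. arXiv:2111.08418.
\bibitem{BS} P. Baumann and K. Sturm. Adjoint based methods to compute higher order topological derivatives with an application to elasticity. arXiv:2107.09426.
\bibitem{Ben} M. Beneke. Renormalons. \emph{Phys. Rep.} 317, 1999.
\bibitem{BMR} E. Beretta, A. Manzoni and L. Ratti. A reconstruction algorithm based on topological gradient for an inverse problem related to a semilinear elliptic boundary value problem. \emph{Inverse Problems} 33, 2017.
\bibitem{BC} M. Bonnet and R. Cornaggia. Higher order topological derivatives for three-dimensional anisotropic elasticity. \emph{ESAIM Math. Model. Numer. Anal.} 51, 2017.
\bibitem{CDDM} M. Costabel, M. Dalla Riva, M. Dauge and P. Musolino. Converging expansions for Lipschitz self-similar perforations of a plane sector. arXiv:1703.01124.
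\bibitem{DLM} M. Dalla Riva, M. Lanza de Cristoforis and P. Musolino. \emph{Singularly Perturbed Boundary Value Problems: A Functional Analytic Approach}. Springer, 2021.
\bibitem{GS20} P. Gangl and K. Sturm. A simplified derivation technique of topological derivatives for quasi-linear transmission problems. \emph{ESAIM Control Optim. Calc. Var.} 26, 2020.
\bibitem{GS22} P. Gangl and K. Sturm. Automated computation of topological derivatives with application to nonlinear elasticity and reaction-diffusion problems. arXiv:2107.09963.
\bibitem{GGM} S. Garreau, P. Guillaume and M. Masmoudi. The topological asymptotic for PDE systems: the elasticity case. \emph{SIAM J. Control Optim.} 39, 2001.
\bibitem{HLN} M. Hinterm\"uller, A. Laurain and A. A. Novotny. Second-order topological expansion for electrical impedance tomography. \emph{Adv. Comput. Math.} 36, 2012.
\bibitem{Ilin} A. M. Il'in. \emph{Matching of Asymptotic Expansions of Solutions of Boundary Value Problems}. AMS, 1992.
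\bibitem{Ily} Yu. S. Ilyashenko. \emph{Finiteness Theorems for Limit Cycles}. AMS, 1991.
\bibitem{Kai} T. Kaiser. The Dirichlet problem in the plane with semianalytic raw data, quasi analyticity, and o-minimal structure. \emph{Duke Math. J.} 147, 2009.
\bibitem{KMR} V. A. Kozlov, V. G. Maz'ya and J. Rossmann. \emph{Elliptic Boundary Value Problems in Domains with Point Singularities}. AMS, 1997.
\bibitem{Lid} V. B. Lidskii. Summability of series in terms of the principal vectors of non-selfadjoint operators. \emph{Trudy Moskov. Mat. Obshch.} 11, 1962.
\bibitem{LSW} W. Littman, G. Stampacchia and H. F. Weinberger. Regular points for elliptic equations with discontinuous coefficients. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.
\bibitem{LM} R. B. Lockhart and R. C. McOwen. Elliptic differential operators on noncompact manifolds. \emph{Ann. Scuola Norm. Sup. Pisa} 12, 1985.
\bibitem{MNP} V. Maz'ya, S. Nazarov and B. Plamenevskij. \emph{Asymptotic Theory of Elliptic Boundary Value Problems in Singularly Perturbed Domains}, Vol. I. Birkh\"auser, 2000.
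\bibitem{McL} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem{Mor} C. B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. \emph{Amer. J. Math.} 80, 1958.
\bibitem{PM} R. P\'erez-Marco. Convergence or generic divergence of the Birkhoff normal form. \emph{Ann. of Math.} 157, 2003.
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Sim} B. Simon. The definition of molecular resonance curves by the method of exterior complex scaling. \emph{Phys. Lett. A} 71, 1979.
\bibitem{SZ} J. Soko\l owski and A. \.Zochowski. On the topological derivative in shape optimization. \emph{SIAM J. Control Optim.} 37, 1999.
\bibitem{St20} K. Sturm. Topological sensitivities via a Lagrangian approach for semilinear problems. \emph{Nonlinearity} 33, 2020.
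\bibitem{St26} K. Sturm. Second order Taylor-like topological expansion with multiple holes. arXiv:2606.09363.
\bibitem{Tri} S. I. Trifonov. Divergence of Dulac's series. \emph{Mat. Sb.} 181, 1990.
\end{thebibliography}

\end{document}
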